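# Necessary and Sufficient Conditions for Consensus-Based Equilibrium Seeking in Multi-Population Aggregative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the consensus-based Krasnosel'skii–Mann algorithm solves every multi-population aggregative game with strongly convex costs and a strictly feasible coupling constraint. Let the coordinators use arbitrary row-stochastic weights, with self-weights bounded away from zero, and unrelated step sizes in $[0,1)$. We prove that the strategies converge to equilibrium in every game if and only if the same algorithm computes averages of constants. For doubly stochastic weights and a common non-increasing step size, we obtain explicit conditions on every graph sequence. Let $\tau_j$ be the sum of the step sizes used while the network becomes connected for the $j$th time. Connection must recur, with $\sum_j\tau_j=\infty$. Given this, the strategies converge in every game exactly when $\tau_j\to0$, and the incentive signals exactly when $\sum_j\tau_j^3<\infty$. Square summability is the exact condition for the larger class of Lipschitz mappings whose mean is non-expansive. For quadratic games with polyhedral constraints, including electric vehicle charging, $\tau_j\to0$ also suffices for the signals.

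## I. Introduction

Shared infrastructures such as Electric Vehicle (EV) charging networks are often operated through several platforms, each of which sees only its own users. Multi-population aggregative games model this situation [1], [3]. Each Population Coordinator (PC) posts an incentive, observes the response of its population, and mixes its state with those of its neighbors. In practice the PCs may communicate irregularly and update at different speeds, so it matters which patterns of communication and updating lead to equilibrium.

Ghavami et al. [1] combine the control law of [2] with consensus and a Krasnosel'skii–Mann (KM) iteration. They assume non-expansive best responses, doubly stochastic weights, uniform joint connectivity, and a common step size that is square-summable but not summable. Similar conditions are standard for distributed subgradient methods [4] and distributed KM iterations [5].

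Several works weaken these sufficient conditions. The authors of [6], [7] remove square summability for subgradient methods on uniformly connected networks, and [8] treats dependent random networks. A term cubic in the step size appears in the analysis of smooth decentralized gradient descent [9], and cube-summable steps are used for random reshuffling [10]. On the negative side, [11] shows that the limit cycles of under-relaxed projections can oscillate as the relaxation vanishes. Necessary and sufficient noise conditions are known for centralized stochastic approximation [12]. We are not aware of corresponding conditions on the network and step sizes of a consensus-based method.

This paper gives such conditions for the algorithm of [1], assuming throughout that the self-weights are bounded away from zero. The contributions are:

- A proof that the strategies converge in every game if and only if one linear recursion computes averages. No connectivity, balance, or synchronization is assumed (Theorem 1).
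- Three exact thresholds for doubly stochastic weights and a common non-increasing step size. The step sums between successive connections must vanish for the strategies, be cube-summable for the signals, and be square-summable when only the mean mapping is non-expansive (Theorems 2–4). Each condition is necessary on *every* graph sequence.
- In the same setting, the exact worst-case order of the accumulated strategy error (Corollary 1), and convergence of the signals without cube summability in EV charging games (Theorem 5).

On uniformly connected networks, the sufficiency parts of Theorems 2–4 are close to [6], [7], to [9], and to [1], respectively. The main novelties are Theorem 1, the necessity parts, and the treatment of arbitrary graph sequences.

*Notation:* All spaces are finite-dimensional. $\Pi_{\mathcal C}$ is the projection onto $\mathcal C$, $e_l$ is a coordinate vector, and $\mathbf 1$ is the all-ones vector. A bar denotes the mean over $l\in\mathcal L=\{1,\dots,L\}$, where $L\ge2$. The letter $c$ denotes positive constants that do not depend on time and may change from line to line.

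## II. Multi-Population Game with a Coupling Constraint

### A. Game Setup

Agent $i$ of population $l$ chooses $x_{l,i}\in\mathcal X_{l,i}\subset\mathbb R^n$. Its cost and the coupling constraint are

$$f_{l,i}(x_{l,i})+(C\sigma+K\lambda)^Tx_{l,i},\qquad \sigma=\frac1L\sum_{l,i}\delta_{l,i}x_{l,i}\in\mathcal C. \tag{1}$$

Here $\lambda$ is a control vector, $\delta_{l,i}>0$, and $\sum_i\delta_{l,i}=1$. Each $f_{l,i}:\mathbb R^n\to\mathbb R$ is $m$-strongly convex. The sets $\mathcal X_{l,i}$ and $\mathcal C$ are compact and convex, and some strategy profile has its aggregate in the interior of $\mathcal C$. The matrix $C$ is symmetric. The design parameters satisfy $K\succ0$, $Q:=C+K\succ0$, and

$$0<\eta\Big(\frac{\|Q\|+\|K\|}{m}+\|K\|\Big)\le2. \tag{2}$$

A *game* is any collection of such data, including $n$, $K$, and $\eta$. The responses to an incentive $v$ are

$$x^*_{l,i}(v)=\arg\min_{x\in\mathcal X_{l,i}}\{f_{l,i}(x)+v^Tx\},\qquad \mathcal A_l(v)=\sum_i\delta_{l,i}x^*_{l,i}(v). \tag{3}$$

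With $v=C\sigma+K\lambda$, the local mapping $\mathcal T_l$ of [1] sends $(\sigma,\lambda)$ to the pair $(\sigma^+,\lambda^+)$ defined by

$$(1+\eta)\sigma^+=\sigma+\eta\mathcal A_l(v),\qquad \lambda^++\eta\sigma^+=\lambda+2\eta\mathcal A_l(v)-\eta\Pi_{\mathcal C}(K(\lambda-\sigma)).$$

We use the coordinates $y=(\sigma,u)$, where $u=K(\lambda-\sigma)$ and hence $v=Q\sigma+u$. Subtracting the two equations gives $\mathcal T_l=I-F_l$, with

$$F_l(y)=\Big(\tfrac{\eta}{1+\eta}\big(\sigma-\mathcal A_l(v)\big),\ \eta K\big(\Pi_{\mathcal C}(u)-\mathcal A_l(v)\big)\Big). \tag{4}$$

Let $\mathcal T$ and $F$ be the means of the $\mathcal T_l$ and $F_l$, and let $\mathcal S$ be the fixed-point set of $\mathcal T$. We use the same notation for mappings that do not come from a game. Recall that $\mathcal T_l$ is non-expansive if and only if $F_l$ is $\frac12$-cocoercive [15], that is,
$$\langle F_l(y)-F_l(y'),y-y'\rangle\ge\tfrac12\|F_l(y)-F_l(y')\|^2.$$

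**Lemma 1.** In every game there is an inner product in which each $\mathcal T_l$ is non-expansive, each $F_l$ is the gradient of a convex function, and

$$\langle F_l(y)-F_l(y'),y-y'\rangle\ge m\sum_i\delta_{l,i}\|x^*_{l,i}(v)-x^*_{l,i}(v')\|^2. \tag{5}$$

The set $\mathcal S$ is nonempty, compact, and convex. The quantities $\sigma$, $F_l(y)$, and $x^*_{l,i}(v)$ are constant on $\mathcal S$.

The proof is in Appendix I. We denote the responses on $\mathcal S$ by $\hat x_{l,i}$. By (4), their aggregate equals $\sigma$ and lies in $\mathcal C$. Thus $\hat x$ is the equilibrium sought in [1], [2].

**Remark 1.** The fixed point need not be unique, although uniqueness is stated in [1, Lemma 1] and [2, Proposition 2]. Take $n=1$, $C=0$, $K=1$, $\mathcal C=[-1,0]$, and $f_{l,i}(x)=x^2/2+|x|-2x$ on $[-1,1]$. Then $\mathcal S=\{0\}\times[1,3]$. Convergence of the strategies and convergence of the signals are therefore different questions.

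### B. Consensus-Based Equilibrium Seeking

At time $k$, PC $l$ broadcasts $v_l^k=Q\sigma_l^k+u_l^k$, receives the responses $x_{l,i}^k=x^*_{l,i}(v_l^k)$, and sets

$$y_l^{k+1}=(1-\alpha_l^k)\sum_{l'}w_{ll'}^ky_{l'}^k+\alpha_l^k\mathcal T_l(y_l^k). \tag{6}$$

This is the algorithm of [1], except that the step sizes may differ between PCs. We call the sequence of weights and step sizes a *protocol*.

**Assumption 1.** Each $W^k=[w^k_{ll'}]$ is row-stochastic, $w_{ll}^k\ge\mu>0$, and $\alpha_l^k\in[0,1)$.

Let $U^k$ have entries $U^k_{ll'}=(1-\alpha_l^k)w^k_{ll'}+\alpha_l^k1_{\{l=l'\}}$. It is row-stochastic with diagonal at least $\mu$, and (6) becomes

$$y_l^{k+1}=\sum_{l'}U^k_{ll'}y_{l'}^k-\alpha_l^kF_l(y_l^k). \tag{7}$$

**Definition 1.** A protocol is *averaging* if, for all $b,z^0\in\mathbb R^L$, the recursion

$$z_l^{k+1}=(1-\alpha_l^k)\sum_{l'}w_{ll'}^kz_{l'}^k+\alpha_l^kb_l \tag{8}$$

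satisfies $z_l^k\to\bar b$ for every $l$.

## III. Convergence Analysis

We first show that the linear recursion (8) decides whether the strategies converge. We then derive explicit conditions for balanced networks and turn to the signals.

**Theorem 1.** Under Assumption 1, the following are equivalent.

1. The protocol is averaging.
2. For all non-expansive $\mathcal T_1,\dots,\mathcal T_L$ on a Euclidean space with $\mathcal S$ nonempty and bounded, and all initial states, $\operatorname{dist}(y_l^k,\mathcal S)\to0$ for every $l$.
3. In every game and from every initial state, $x_{l,i}^k\to\hat x_{l,i}$ for all $l,i$.

*Proof.* Statement 2 implies statement 3 by Lemma 1 and the Lipschitz continuity of the best responses.

Assume statement 3. Given $b$ and $z^0$ with entries in $[-R,R]$, consider the scalar game with one agent per population and

$$f_l(x)=\tfrac12\big(x-\tfrac32b_l\big)^2,\quad C=\tfrac13,\quad K=\tfrac23,\quad \eta=\tfrac12,\quad \mathcal X_l=\mathcal C=[-3R,3R]. \tag{9}$$

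It satisfies (2). Start from $\sigma_l^0=u_l^0=z_l^0/2$. While the constraints are inactive, $\mathcal A_l(v)=\frac32b_l-v$ and
$$\mathcal T_l(\sigma,u)=\tfrac23(\sigma,u)+\tfrac13(\mathcal A_l(v),\mathcal A_l(v)).$$
The two components sum to $b_l$, so $v_l^k$ obeys (8). Inductively, $|v_l^k|\le R$ and $|\sigma_l^k|,|u_l^k|,|x_l^k|\le\frac52R$, so the constraints stay inactive. The fixed point has $v=\bar b$. Convergence of the strategies therefore gives $v_l^k\to\bar b$, which is statement 1.

It remains to show that statement 1 implies statement 2. We use a perturbed Lyapunov function, as in stochastic approximation [13]. We make it jointly convex in the state and the perturbation, so that the proof does not need consensus.

*Step 1: consequences of averaging.* Run (8) with vector data $b_l=e_l-\mathbf 1/L\in\mathbb R^L$ and $z_l^0=0$. Then $z_l^k\to0$. By (8), $\alpha_l^kb_l\to0$, so $\alpha_l^k\to0$.

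We also have a comparison principle. If real numbers $X_l^k$ satisfy
$$X_l^{k+1}\le(1-\alpha_l^k)\sum_{l'}w^k_{ll'}X_{l'}^k+\alpha_l^k\beta$$
for all large $k$, then $\limsup_kX_l^k\le\beta$. Indeed, the solution of (8) with zero data and initial state $\mathbf 1$ is positive and tends to zero. A multiple of it dominates $X^k-\beta\mathbf 1$ at one large time, and hence at all later times.

*Step 2: a Lyapunov inequality.* Put $d(y)=\operatorname{dist}(y,\mathcal S)$ and $g_l(y)=\langle y-\Pi_{\mathcal S}y,F_l(y)\rangle$. By cocoercivity, $\bar g\ge\frac12\|F\|^2$, so $\bar g$ is positive outside $\mathcal S$. Fix $\theta>0$, a closed ball $B$, and a larger concentric closed ball $B'$. By compactness, there is $\gamma\in(0,1]$ with
$$\bar g\ge\gamma(d^2/2-\theta)\quad\text{on }B.$$

For $\varepsilon>0$, choose polynomials $\psi_l$ with $|\psi_l-g_l|\le\varepsilon$ on $B$. With $\psi=(\psi_1,\dots,\psi_L)$, define
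$$V(y,z)=\tfrac12d(y)^2+\varepsilon\|y\|^2+z^T\psi(y)+\Lambda\|z\|^2 .$$
The first term is convex with Lipschitz gradient. At $z=0$, the Hessian of the other terms has diagonal blocks $2\varepsilon I$ and $2\Lambda I$, and its off-diagonal block is the Jacobian of $\psi$. For large $\Lambda$ it is uniformly positive definite on $B'$. Hence, for some $\rho,\kappa>0$, $V$ is $2\kappa$-strongly convex with Lipschitz gradient on $B'\times\{\|z\|\le\rho\}$.

Suppose that $k$ is large and all $y_l^k$ lie in $B$. Write
$$\alpha=\alpha_l^k,\quad \xi_l=(y_l^k,z_l^k),\quad \tilde\xi_l=\sum_{l'}U^k_{ll'}\xi_{l'},\quad p_l=(-F_l(y_l^k),\,b_l-z_l^k).$$
The next state is $\tilde\xi_l+\alpha p_l$, and it lies in the above domain by Step 1. Strong convexity, $U^k_{ll}\ge\mu$, and smoothness give

$$\begin{aligned}V(\tilde\xi_l+\alpha p_l)&\le\sum_{l'}U^k_{ll'}V(\xi_{l'})-\kappa\mu\|\xi_l-\tilde\xi_l\|^2+\alpha\langle\nabla V(\xi_l),p_l\rangle+c\alpha\|\xi_l-\tilde\xi_l\|+c\alpha^2\\&\le\sum_{l'}U^k_{ll'}V(\xi_{l'})+\alpha\langle\nabla V(\xi_l),p_l\rangle+c\alpha^2.\end{aligned}$$

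With all functions evaluated at $y_l^k$,
$$\langle\nabla V(\xi_l),p_l\rangle=-g_l+\psi_l-\bar\psi-2\varepsilon\langle y_l^k,F_l\rangle+O(\|z_l^k\|)\le-\bar g+c_B\varepsilon+O(\|z_l^k\|),$$
where $c_B$ does not depend on $\varepsilon$.

Choose $\varepsilon$ small and then $k^*$ large. For $k\ge k^*$, the terms $c_B\varepsilon+O(\|z_l^k\|)+c\alpha$ are then at most $\gamma\theta$, and $|V(y,z_l^k)-d(y)^2/2|\le\theta$ on $B'$. Consequently, $X_l^k:=V(y_l^k,z_l^k)-3\theta$ satisfies

$$X_l^{k+1}\le(1-\alpha_l^k)\sum_{l'}w^k_{ll'}X_{l'}^k+\alpha_l^k(1-\gamma)X_l^k \tag{10}$$

whenever $k\ge k^*$ and all $y_l^k\in B$. The time $k^*$ does not depend on the trajectory.

*Step 3: boundedness.* Take $\theta=1$ and $B\supset\{d\le3\}$. Start an auxiliary trajectory in $\mathcal S$ at time $k^*$. By (10) and induction, it satisfies $X_l^k\le0$ and $d^2/2\le4$, so it stays in $B$. The update (6) is non-expansive in the norm $\max_l\|y_l\|$. Every trajectory therefore stays within a bounded distance of the auxiliary one.

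*Step 4: convergence.* Let $B$ contain the trajectory and let $\theta>0$ be arbitrary. Put $\ell=\limsup_k\max_lX_l^k$. By (10) and the comparison principle, $\ell\le(1-\gamma)\ell'$ for every $\ell'>\ell$. Hence $\ell\le0$, and $\limsup_kd(y_l^k)^2\le8\theta$. ∎

For a random protocol, it is thus enough to check (8) almost surely. The strategies then converge in all games simultaneously.

We now specialize to balanced protocols, still without assuming connectivity.

**Assumption 2.** Assumption 1 holds, each $W^k$ is doubly stochastic, and $\alpha_l^k=\alpha_k$ is common to all PCs and non-increasing.

**Definition 2.** A *cut* is a nonempty proper subset $\mathcal V\subset\mathcal L$. Its flow at time $k$ is $w^k(\mathcal V)=\sum_{l\in\mathcal V,\,l'\notin\mathcal V}w^k_{ll'}$. Let $k_0=0$, and let $k_{j+1}$ be the first time such that
$$\sum_{k_j\le k<k_{j+1}}w^k(\mathcal V)\ge\mu\quad\text{for every cut }\mathcal V.$$
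The interval $[k_j,k_{j+1})$ is the $j$th *epoch*, and
$$\tau_j=\sum_{k_j\le k<k_{j+1}}\alpha_k .$$
The protocol is *persistent* if every epoch ends and $\sum_j\tau_j=\infty$.

If all positive weights are at least $\mu$, an epoch ends exactly when the union of its graphs becomes strongly connected. The next two lemmas bound the disagreement between PCs from above and from below. The first follows the flow arguments of [14].

**Lemma 2.** Let Assumption 2 hold and let every epoch end. There is $q\in(0,1)$ with the following property. If $y^{k+1}=U^ky^k+\alpha_kp^k$ and $D_k^2=\sum_l\|y_l^k-\bar y^k\|^2$, then for $k$ in epoch $j$,

$$D_k\le\frac{a_j}{q}\max\Big\{D_0,\max_{t<k}\|p^t\|\Big\},\qquad a_j:=q^j+\sum_{i\le j}q^{j-i}\tau_i. \tag{11}$$

Moreover, $\tau_j\to0$ implies $a_j\to0$, and $\sum_{j<J}a_j^p\le c(1+\sum_{j<J}\tau_j^p)$ for $p\in\{2,3\}$.

*Proof.* Double stochasticity gives, for $r\in\mathbb R^L$,

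$$\|r\|^2-\|U^kr\|^2=\sum_l\sum_{i<i'}U^k_{li}U^k_{li'}(r_i-r_{i'})^2\ge\mu\sum_{l,l'}U^k_{ll'}(r_l-r_{l'})^2. \tag{12}$$

Apply the matrices of one epoch successively to a unit vector with zero mean. Initially, two consecutive sorted entries differ by at least $\Delta=L^{-3/2}$. Let $\mathcal V$ index the entries above this gap. The flow of $U^k$ across $\mathcal V$ is $\omega_k=(1-\alpha_k)w^k(\mathcal V)$ in each direction. All entries stay in $[-1,1]$, so step $k$ decreases $\min_{\mathcal V}r-\max_{\mathcal V^c}r$ by at most $4\omega_k$.

Let $\beta=\min\{\Delta/8,(1-\alpha_0)\mu\}$. The accumulated flow reaches $\beta$ within the epoch, and every step up to that one starts with a gap of at least $\Delta/2$. By (12), the squared norm drops by at least $\mu\beta\Delta^2/4$. Each epoch therefore contracts zero-mean vectors by a fixed factor $q<1$, and no step expands them. Superposition gives (11). The last claims follow from the form of $a_j$ and Young's convolution inequality. ∎

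Let $b^\circ=Le_1-\mathbf 1$. Its mean is zero, and its sum over any cut has absolute value at least one.

**Lemma 3.** Let Assumption 2 hold with $\sum_k\alpha_k=\infty$. Suppose that $r^k\in\mathbb R^L$ tends to zero and satisfies $r^{k+1}=U^kr^k+\alpha_k(b^\circ+o(1))$. Then the protocol is persistent, $\tau_j\to0$, and for $p\in\{2,3\}$,

$$\sum_{j<J}\tau_j^p\le c\Big(1+\sum_{k<k_J}\alpha_k\|r^k\|^{p-1}\Big). \tag{13}$$

*Proof.* Multiplication by $U^k$ changes $\sum_{l\in\mathcal V}r_l$ by at most $2w^k(\mathcal V)\|r\|$. Summing the recursion over $\mathcal V$ and over a late interval $[k,k')$ gives
$$\frac12\sum_{k\le t<k'}\alpha_t\le2\Big(\sqrt L+\sum_{k\le t<k'}w^t(\mathcal V)\Big)\max_{k\le t\le k'}\|r^t\|.$$
In an endless epoch some cut has finite total flow, which contradicts $\sum_k\alpha_k=\infty$. In a finite epoch some cut has total flow at most $\mu+L$, by the minimality of $k_{j+1}$. Hence, for large $j$,
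$$\tau_j\le cM_j,\qquad M_j:=\max_{k_j\le k\le k_{j+1}}\|r^k\|,$$
and so $\tau_j\to0$.

Put $n_k=\|r^k\|$. This sequence is bounded and $n_{k+1}\le n_k+c\alpha_k$. Thus
$$(n_{k+1}^p-n_k^p)_+\le c\alpha_kn_{k+1}^{p-1}\le c\alpha_{k+1}n_{k+1}^{p-1}+c(\alpha_k-\alpha_{k+1}).$$
The total variation of a nonnegative sequence is at most its initial value plus twice its positive variation. The variation of $n_k^p$ on $[0,k_J]$ is therefore bounded by the right side of (13).

In each late epoch there are two cases. If $n_k\ge M_j/2$ throughout $[k_j,k_{j+1}]$, the epoch contributes at least $\tau_j(M_j/2)^{p-1}$ to $\sum_k\alpha_kn_k^{p-1}$. Otherwise it contributes at least $M_j^p/2$ to the variation. Both amounts are at least a constant times $\tau_j^p$, which proves (13). ∎

**Theorem 2.** Under Assumption 2, the strategies converge to $\hat x$ in every game and from every initial state if and only if the protocol is persistent and $\tau_j\to0$.

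*Proof.* By Theorem 1, it suffices to characterize averaging. Recursion (8) reads $z^{k+1}=U^kz^k+\alpha_k(b-z^k)$. Its solutions are bounded, and
$$\bar z^{k+1}-\bar b=(1-\alpha_k)(\bar z^k-\bar b).$$
Averaging therefore forces $\sum_k\alpha_k=\infty$, and Lemma 3 with $b=b^\circ$ gives the remaining conditions. Conversely, persistence gives $\bar z^k\to\bar b$, and Lemma 2 gives $z_l^k-\bar z^k\to0$. ∎

The signals require more than the strategies.

**Theorem 3.** Under Assumption 2, the following are equivalent.

1. The protocol is persistent and $\sum_j\tau_j^3<\infty$.
2. For all non-expansive $\mathcal T_1,\dots,\mathcal T_L$ on a Euclidean space with $\mathcal S\neq\emptyset$, and all initial states, the $y_l^k$ converge to a common point of $\mathcal S$.
3. In every game and from every initial state, the $y_l^k$ converge to a common point of $\mathcal S$.

If the protocol is averaging but $\sum_j\tau_j^3=\infty$, there is a game with $n=2$, a box constraint $\mathcal C$, and non-expansive best responses in which no incentive $v_l^k$ converges, although all PCs start at the same point of $\mathcal S$.

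*Proof.* Assume statement 1 and fix $\hat y\in\mathcal S$. Put
$$\Delta_l=F_l(y_l^k)-F_l(\hat y),\qquad \Theta_k=\frac1L\sum_l\langle\Delta_l,y_l^k-\hat y\rangle\ge\frac1{2L}\sum_l\|\Delta_l\|^2 .$$
Since $\bar y^{k+1}=\bar y^k-\alpha_k\bar\Delta$, we obtain

$$\begin{aligned}\|\bar y^{k+1}-\hat y\|^2-\|\bar y^k-\hat y\|^2&\le-2\alpha_k(1-\alpha_k)\Theta_k+2\alpha_k\sqrt{2\Theta_k}\,D_k\\&\le-(1-\alpha_0)\alpha_k\Theta_k+c\alpha_kD_k^2.\end{aligned}$$

Let $R_k=1+\max_{t\le k,\,l}\|y_l^t-\hat y\|$. Lemma 2 gives $D_k\le ca_jR_k$ in epoch $j$. Hence, with $p=3$,

$$\|\bar y^{k+1}-\hat y\|^2\le\|\bar y^k-\hat y\|^2-(1-\alpha_0)\alpha_k\Theta_k+c\alpha_ka_j^{p-1}R_k^2. \tag{14}$$

Because $\tau_j\le a_j$, summing from $k_J$ yields, for $k\ge k_J$,
$$\|y_l^k-\hat y\|\le R_{k_J}+cR_k\Big[\Big(\sum_{j\ge J}a_j^p\Big)^{1/2}+\sup_{j\ge J}a_j\Big].$$
For large $J$ the last term is at most $R_k/2$, so $R_k$ is bounded. It follows that $D_k\to0$ and that the error terms in (14) are summable. Therefore $\|\bar y^k-\hat y\|$ converges for every $\hat y\in\mathcal S$, and $\liminf_k\Theta_k=0$.

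Since $\|F(\bar y^k)\|\le\sqrt{2\Theta_k}+cD_k$, some cluster point of $\bar y^k$ lies in $\mathcal S$. Taking that point as $\hat y$ proves statement 2. Statement 3 then follows from Lemma 1.

By Theorem 2, statement 3 implies persistence and $\tau_j\to0$. It remains to construct the stated game when these two conditions hold and $\sum_j\tau_j^3=\infty$. In this game, disagreement between the PCs pushes the incentive along a segment of fixed points. The direction of the push depends on the scale of the disagreement, an idea related to [11].

*Step 1: building blocks.* Take $C=0$, $K=I$, $\mathcal C=[-1,0]^2$, and any $\eta\in(0,2/3]$. Write $v=(2+s,2+r)$, and let $\Sigma$ be the segment $\{|s|\le1,\ r=0\}$. For a convex function $\phi$ with 1-Lipschitz gradient, use
$$\mathcal A_l(v)=(0,b_l^\circ)-\nabla\phi(v)$$
in (4). By Appendix I, the resulting $\mathcal T_l$ are non-expansive and $\sigma$ is constant on $\mathcal S$. All PCs start from $\sigma=0$, $u=(2,2)$.

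Let $\mathrm H(t)=t^2/2$ for $0\le t\le1$ and $\mathrm H(t)=t-1/2$ for $t\ge1$. Define
$$\phi_0=\tfrac14\operatorname{dist}\big((s,r),[-1,1]^2\big)^2,\qquad \phi_\pm=\mathrm H\big(\|(3\pm s,r)\|\big)-(3\pm s)+\tfrac12 .$$
The functions $\phi_\pm$ are convex and nonnegative. Their gradients are 1-Lipschitz and have norm at most 2. Within the square $|s|,|r|\le1$, they vanish exactly on $\Sigma$. For $|s|\le2$ and $|r|\le1$,

$$\mp\partial_s\phi_\pm=1-\frac{3\pm s}{\sqrt{(3\pm s)^2+r^2}}\ge\frac{r^2}{52}. \tag{15}$$

Put $\phi_\pm^\varepsilon(v)=\min_{\|e\|\le\varepsilon}\phi_\pm(v+e)$. This convex function vanishes within distance $\varepsilon$ of $\Sigma$. Its conjugate $\phi_\pm^*+\varepsilon\|\cdot\|$ is 1-strongly convex, so its gradient is 1-Lipschitz. That gradient equals $\nabla\phi_\pm$ at a minimizing point. Hence it has norm at most 2, and $\|\nabla\phi_\pm^\varepsilon-\nabla\phi_\pm\|\le\varepsilon$.

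*Step 2: one push.* Let $\phi$ be the sum of $\phi_0$, finitely many positive multiples of functions $\phi_\pm^\varepsilon$ with $\varepsilon>0$, and one term $\nu\phi_+$ with $\nu>0$. Suppose that the coefficients of the terms after $\phi_0$ sum to at most $1/2$. Let $2+\zeta_k$ be the first coordinate of $\bar u^k$. We claim that $\zeta_k>1/2$ infinitely often.

The set of minimizers of $\phi$ is $\Sigma$, and $\Pi_{\mathcal C}$ vanishes near $\Sigma$. Since $\sigma$ is constant on $\mathcal S$, (4) gives $\mathcal S=\{0\}\times\Sigma$. By Theorem 1 and Lemma 2, the states approach $\mathcal S$ and $D_k\to0$. In particular, $r^k=(r_l^k)_l\to0$ and $s_l^k-\zeta_k\to0$. From (4) and (7),
$$r^{k+1}=U^kr^k+\alpha_k\Big[\Big(\eta+\frac\eta{1+\eta}\Big)b^\circ+o(1)\Big].$$
After rescaling $r^k$, Lemma 3 gives $\sum_k\alpha_k\|r^k\|^2=\infty$.

Suppose that $\zeta_k\le1/2$ for all large $k$. Then eventually $s_l^k<1$, so $\partial_s\phi_0(v_l^k)\le0$. The gradients of the terms $\phi^\varepsilon_\pm$ also vanish at $v_l^k$ for large $k$. By (15),
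$$\zeta_{k+1}-\zeta_k=-\frac{\eta\alpha_k}{L}\sum_l\partial_s\phi(v_l^k)\ge\frac{\eta\nu}{52L}\alpha_k\|r^k\|^2 .$$
Thus $\zeta_k\to\infty$, a contradiction. By the same argument, using $\nu\phi_-$ as the last term gives $\zeta_k<-1/2$ infinitely often.

*Step 3: alternating pushes.* Let $\phi_i=\phi_+$ for even $i\ge2$ and $\phi_i=\phi_-$ for odd $i$. Put $t_0=0$. Given $\varepsilon_1,\dots,\varepsilon_{i-1}$, define
$$\nu_i=2^{-i-2}\min\{1,\varepsilon_1,\dots,\varepsilon_{i-1}\},\qquad \phi^{(i)}=\phi_0+\sum_{1\le i'<i}\nu_{i'}\phi_{i'}^{\varepsilon_{i'}}+\nu_i\phi_i .$$
By Step 2, the trajectory for $\phi^{(i)}$ satisfies $(-1)^i\zeta_{t_i}>1/2$ at some time $t_i>t_{i-1}$. A uniform change of size $\varepsilon$ in $\nabla\phi$ changes the state at time $t_i$ by at most $ct_i\varepsilon$. Choose $\varepsilon_i>0$ so that the strict inequality survives every change of size at most $\varepsilon_i$.

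The function $\phi=\phi_0+\sum_{i\ge1}\nu_i\phi_i^{\varepsilon_i}$ is convex with 1-Lipschitz gradient, and
$$\|\nabla\phi-\nabla\phi^{(i)}\|\le\nu_i\varepsilon_i+2\sum_{i'>i}\nu_{i'}\le\varepsilon_i .$$
Its trajectory therefore satisfies $(-1)^i\zeta_{t_i}>1/2$ for every $i$. Its fixed-point set is $\{0\}\times\arg\min\phi$, which is bounded. As in Step 2, the trajectory is bounded and $s_l^k-\zeta_k\to0$. Hence no $v_l^k$ converges.

*Step 4: realization as a game.* Give every agent of population $l$ the cost
$$f_l(x)=\sup_v\{-v^Tx-\phi(v)+b_l^\circ v_2\}.$$
This is finite because $\phi\ge\phi_0$, and 1-strongly convex because $\nabla\phi$ is 1-Lipschitz. Its unconstrained best response is $\mathcal A_l$. Let the common strategy set be a ball containing $\mathcal C$ and all responses along the bounded trajectory. The resulting game has the required properties and generates the same trajectory. ∎

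The same estimates quantify the convergence of the strategies. Let $\mathrm{err}_k=\frac1L\sum_{l,i}\delta_{l,i}\|x_{l,i}^k-\hat x_{l,i}\|^2$.

**Corollary 1.** Let an averaging protocol satisfy Assumption 2. In every game,
$$\sum_{k<k_J}\alpha_k\,\mathrm{err}_k\le c\Big(1+\sum_{j<J}\tau_j^3\Big)\qquad(J\ge1),$$
where $c$ depends on the game, the protocol, and the initial state. The reverse inequality holds, with another constant, in the game (9) with $b=b^\circ$ and $z^0\ne0$.

*Proof.* Trajectories are bounded by Theorem 1, and $\Theta_k\ge m\,\mathrm{err}_k$ by (5). The derivation of (14) does not use cube summability, so summing it gives the upper bound. In (9) we have $\mathrm{err}_k=\|z^k\|^2/L$. The lower bound follows from (13) and $\alpha_0\,\mathrm{err}_0>0$. ∎

The analysis in [1] treats the mean state as an inexact KM iteration for $\mathcal T$. The next theorem shows what can be obtained from non-expansiveness of $\mathcal T$ and Lipschitz continuity of the $\mathcal T_l$ alone.

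**Theorem 4.** Under Assumption 2, the following are equivalent.

1. The protocol is persistent and $\sum_j\tau_j^2<\infty$.
2. For all Lipschitz $\mathcal T_1,\dots,\mathcal T_L$ on a Euclidean space with $\mathcal T$ non-expansive and $\mathcal S\ne\emptyset$, and all initial states, the $y_l^k$ converge to a common point of $\mathcal S$.

*Proof.* Assume statement 1. The mean obeys $\bar y^{k+1}=\bar y^k-\alpha_kF(\bar y^k)+\alpha_ke^k$, where $\|e^k\|\le cD_k$. Cocoercivity of $F$ and the bound $D_k\le cR_k$ give
$$\|\bar y^{k+1}-\hat y\|^2\le\|\bar y^k-\hat y\|^2-\alpha_k(1-\alpha_k)\|F(\bar y^k)\|^2+c\alpha_kR_kD_k .$$
By Lemma 2, this implies (14) with $p=2$ and $\Theta_k=\|F(\bar y^k)\|^2$. The argument following (14) proves statement 2.

Conversely, statement 2 applied to constant mappings shows that the protocol is averaging, and hence persistent. Now take
$$\mathcal T_l(s,r)=(s+b_l^\circ r,\ r+b_l^\circ),$$
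whose mean is the identity, and start from zero. Then $r^{k+1}=U^kr^k+\alpha_kb^\circ$ and $\bar r^k=0$. Statement 2 implies that $r^k\to0$ and that $L\bar s^k=\sum_{t<k}\alpha_t\langle b^\circ,r^t\rangle$ converges. Since $\alpha_k$ is monotone and $r^k$ is bounded, $\sum_k\alpha_k\langle b^\circ,r^{k+1}\rangle$ converges as well.

Put $E_k=\|r^k\|^2-\|U^kr^k\|^2\ge0$. Expanding $\|r^{k+1}-\alpha_kb^\circ\|^2$ gives
$$2\alpha_k\langle b^\circ,r^{k+1}\rangle=\|r^{k+1}\|^2-\|r^k\|^2+E_k+\alpha_k^2\|b^\circ\|^2 .$$
Thus $\sum_k(E_k+\alpha_k^2)<\infty$. Appendix II constructs a continuous function $\Psi$ and a constant $c_1>0$ such that

$$\Psi(r^{k+1})-\Psi(r^k)\ge c_1\alpha_k\|r^k\|-c(E_k+\alpha_k^2). \tag{16}$$

Summing gives $\sum_k\alpha_k\|r^k\|<\infty$. Lemma 3 with $p=2$ completes the proof. ∎

**Remark 2.** Under the network assumptions of [1], epochs have bounded length. Given $\sum_k\alpha_k=\infty$, the conditions of Theorems 2–4 then become $\alpha_k\to0$, $\sum_k\alpha_k^3<\infty$, and $\sum_k\alpha_k^2<\infty$. By Corollary 1, steps of order $k^{-1/3}$ give a step-weighted mean error of $O(k^{-2/3}\log k)$. Square-summable steps cannot guarantee $O(k^{-1/2})$ in this measure, because they satisfy $\sum_{t<k}\alpha_t=o(\sqrt k)$.

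More generally, let $\alpha_k\asymp k^{-a}$ with $0<a\le1$, and let the epochs near time $k$ have length $\asymp k^\beta$ with $0\le\beta<1$. The three exact conditions are
$$a>\beta,\qquad a>\frac{1+2\beta}3,\qquad a>\frac{1+\beta}2 .$$

**Remark 3.** If each $F_l$ is the 2-Lipschitz gradient of a convex function, then (7) is decentralized gradient descent. By Lemma 1, games are instances of this kind. Theorem 3 therefore also gives the exact condition for convergence of the iterates of that method on smooth convex problems that have a solution.

**Remark 4.** Monotonicity of $\alpha_k$ cannot simply be dropped from Theorems 3 and 4. If $W^k=\mathbf{11}^T/L$ and every second step is zero, the mean eventually performs an exact KM iteration, so all vanishing non-summable steps work. We do not characterize convergence of the signals outside Assumption 2.

## IV. Application to EV Charging

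In the charging model of [1], EV $i$ of population $l$ has cost
$$q_{l,i}\|x\|^2+p_{l,i}^Tx+\big(a(\sigma+d)+b\mathbf 1\big)^Tx,$$
where $q_{l,i},a>0$ and $d$ is the non-EV demand. Its schedule satisfies $\underline x_{l,i}\le x^t\le\overline x_{l,i}$ in each slot $t$, together with $\mathbf 1^Tx=\beta_{l,i}$. The transmission line imposes $0\le\sigma^t\le\overline s^t$.

If the line constraints are strictly feasible, this is a game with $C=aI$, quadratic costs, and polyhedral sets. Its best responses need not be non-expansive, since (2) accommodates any $m>0$. In such games the drift behind Theorem 3 cannot occur.

**Theorem 5.** Let Assumption 2 hold, and let the protocol be persistent with $\tau_j\to0$. In every game with quadratic $f_{l,i}$ and polyhedral $\mathcal X_{l,i}$ and $\mathcal C$, the $y_l^k$ converge to a common point of $\mathcal S$ from every initial state.

*Proof.* Projections onto polyhedra are piecewise affine [16, Ch. 4], and hence so are the best responses and the $F_l$. The compact convex set $\mathcal S$ is a finite union of polyhedra, so it is a polytope. By Theorems 1 and 2 and Lemma 2, the sequence $\bar y^k$ is bounded, its cluster points lie in $\mathcal S$, and $D_k\to0$. Also, $\bar y^{k+1}-\bar y^k\to0$.

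Choose a cluster point $\hat y$ whose minimal face of $\mathcal S$ has the largest dimension. Let $Y$ be the linear space parallel to this face. Choose $\rho>0$ so small that, within distance $2\rho$ of $\hat y$:

- every face of $\mathcal S$ that is met contains $\hat y$;
- each $G_l(e):=F_l(\hat y+e)-F_l(\hat y)$ satisfies $G_l(te)=tG_l(e)$ for $t\in[0,1]$.

By the first property and maximality of the dimension, every cluster point within distance $2\rho$ of $\hat y$ lies in $\hat y+Y$.

For small $w\in Y$, we have $\hat y\pm w\in\mathcal S$, and so $F_l(\hat y\pm w)=F_l(\hat y)$. Monotonicity gives $\langle tG_l(e),te\mp w\rangle\ge0$. Dividing by $t$ and letting $t\downarrow0$ shows that $G_l(e)\perp Y$. Therefore, for large $k$ with $\|\bar y^k-\hat y\|\le\rho$,
$$\bar y^{k+1}-\bar y^k=-\frac{\alpha_k}L\sum_lG_l(y_l^k-\hat y)\ \perp\ Y .$$

Suppose that $\bar y^k\not\to\hat y$. Decrease $\rho$ so that the sequence leaves the ball of radius $\rho$ infinitely often. Take times at which $\bar y^k\to\hat y$, and follow the sequence from each of them to its first exit from this ball. The exit points have a cluster point $y'$ with $\|y'-\hat y\|=\rho$ and $y'-\hat y\perp Y$. This contradicts $y'\in\hat y+Y$. ∎

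On the networks of [1], every non-increasing, vanishing, non-summable step size in $[0,1)$ therefore makes both the charging schedules and the incentives converge.

## Appendix I: Gradient Structure of the Local Mappings

We prove Lemma 1. Define
$$h_l(v)=\sum_i\delta_{l,i}\max_{x\in\mathcal X_{l,i}}\{-f_{l,i}(x)-v^Tx\},\qquad h_0(u)=\max_{z\in\mathcal C}\{u^Tz-\tfrac12\|z\|^2\}.$$
These functions are convex. The gradient $\nabla h_l=-\mathcal A_l$ is $1/m$-Lipschitz, and $\nabla h_0=\Pi_{\mathcal C}$ is 1-Lipschitz. Put
$$H_l(\sigma,u)=\tfrac12\sigma^TQ\sigma+h_l(Q\sigma+u)+h_0(u),\qquad \|y\|^2=\tfrac{1+\eta}\eta\sigma^TQ\sigma+\tfrac1\eta u^TK^{-1}u .$$
This norm is a reweighting of the one used in [2]. In its inner product, (4) is the gradient of $H_l$.

Let $y-y'=(\tilde\sigma,\tilde u)$ and $N^2=\tilde\sigma^TQ\tilde\sigma+\tilde u^TK^{-1}\tilde u$. By the Cauchy–Schwarz inequality, $\|Q\tilde\sigma+\tilde u\|^2\le(\|Q\|+\|K\|)N^2$. Using (2),
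$$\langle F_l(y)-F_l(y'),y-y'\rangle\le\tilde\sigma^TQ\tilde\sigma+\tfrac1m\|Q\tilde\sigma+\tilde u\|^2+\|\tilde u\|^2\le\tilde\sigma^TQ\tilde\sigma+\tfrac2\eta N^2\le2\|y-y'\|^2.$$
Thus $H_l$ is convex and 2-smooth. By the Baillon–Haddad theorem [15], $\mathcal T_l$ is non-expansive.

The same inner product is at least $\tilde\sigma^TQ\tilde\sigma$ and at least $\frac12\|F_l(y)-F_l(y')\|^2$. For $y,y'\in\mathcal S$ its mean over $l$ is zero, so $\sigma$ and every $F_l$ are constant on $\mathcal S$. So far we have used only that $h_l$ is convex with $1/m$-Lipschitz gradient, as the proof of Theorem 3 requires.

Strong convexity of $f_{l,i}$ gives
$$(x^*_{l,i}(v')-x^*_{l,i}(v))^T(v-v')\ge m\|x^*_{l,i}(v)-x^*_{l,i}(v')\|^2.$$
This proves (5) and the constancy of the responses on $\mathcal S$.

Finally, let $z_0$ be an attainable aggregate such that the ball of radius $\rho>0$ about $z_0$ lies in $\mathcal C$. Then $\frac1L\sum_{l\in\mathcal L}h_l(v)\ge-v^Tz_0-c$ and $h_0(u)\ge u^Tz_0+\rho\|u\|-c$. Hence
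$$\bar H(\sigma,u)\ge\tfrac12\sigma^TQ\sigma-\sigma^TQz_0+\rho\|u\|-c .$$
The function $\bar H$ is coercive, so $\mathcal S=\arg\min\bar H$ is nonempty, compact, and convex. ∎

## Appendix II: Construction of the Function $\Psi$

For a vector $t$ with positive entries, let $g(t)=(\sum_i1/t_i)^{-1}$ and $\chi(t)=g(t)^2$. Set $\chi=0$ elsewhere. On the positive orthant, $g\le t_i$ and
$$\partial_i\chi=\frac{2g^3}{t_i^2},\qquad \partial_i\partial_{i'}\chi=\frac{6g^4}{t_i^2t_{i'}^2}-\frac{4g^3}{t_i^3}1_{\{i=i'\}} .$$
The Hessian is bounded, and $\chi$ and its gradient tend to zero at the boundary. Thus $\chi$ has a globally Lipschitz gradient. For each cut $\mathcal V$, define
$$\chi_{\mathcal V}(r)=\chi\big((r_l-r_{l'})_{l\in\mathcal V,\,l'\notin\mathcal V}\big),\qquad \Psi=\sum_{\mathcal V\ni1}\chi_{\mathcal V}-\sum_{\mathcal V\not\ni1}\chi_{\mathcal V}.$$

We first estimate the effect of the forcing. Moving along $b^\circ$ increases each $r_1-r_l$ with $l\ne1$ and leaves the differences among the other entries unchanged. Every signed term of $\Psi$ therefore has a nonnegative derivative in this direction.

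Let $r\neq0$ have zero mean, and put $\omega=\max_lr_l-\min_lr_l\ge\|r\|/\sqrt L$. For the cut above the largest gap of $r$, all arguments of $\chi$ lie in $[\omega/L,\omega]$. Then $g\ge\omega/L^3$, and each $\partial_i\chi$ is at least $2\omega/L^9$. Hence

$$\langle\nabla\Psi(r),b^\circ\rangle\ge c_1\|r\|. \tag{17}$$

We next estimate the effect of mixing. If $r_l=r_{l'}$, then $\partial_l\Psi(r)=\partial_{l'}\Psi(r)$. Indeed, each $\chi_{\mathcal V}$ is symmetric in $l,l'$ when they lie on the same side of the cut, and has zero gradient at $r$ otherwise. Since $\nabla\Psi$ is Lipschitz, it follows that
$$|\partial_l\Psi(r)-\partial_{l'}\Psi(r)|\le c|r_l-r_{l'}|\quad\text{for all }r.$$

Let $O$ be a cycle of a permutation $\pi$, and let $l_0\in O$. The differences $r_{\pi(l)}-r_l$ sum to zero over $O$, so
$$\Big|\sum_{l\in O}\partial_l\Psi\,(r_{\pi(l)}-r_l)\Big|=\Big|\sum_{l\in O}(\partial_l\Psi-\partial_{l_0}\Psi)(r_{\pi(l)}-r_l)\Big|\le c\sum_{l\in O}(r_{\pi(l)}-r_l)^2 .$$
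By Birkhoff's theorem, $U^k$ is a convex combination of permutation matrices. Together with (12), this gives
$$|\langle\nabla\Psi(r^k),(U^k-I)r^k\rangle|\le c\sum_{l,l'}U^k_{ll'}(r_l^k-r_{l'}^k)^2\le cE_k .$$
Jensen's inequality and (12) also give $\|(U^k-I)r^k\|^2\le E_k/\mu$. Expanding $\Psi$ at $r^k$ with increment $(U^k-I)r^k+\alpha_kb^\circ$, and using (17) and the Lipschitz continuity of $\nabla\Psi$, proves (16). ∎
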